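# Competing Classes Halve the Guidance Barrier: Sharp Stability Thresholds for the Fitted Step on General Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Gaussian model, Zhang [1] found the step size at which DDIM with classifier-free guidance (CFG) loses control of its residual, and proposed a one-coefficient *fitted* step that never does. We ask which coefficients remain safe when the other data may lie anywhere around the class. Every such step renoises along a combination $(1-\theta)\eta_{\rm c}+\theta\eta_{\rm u}$ of the two noise predictions, and the Gaussian barrier is $\theta=2$. We prove that this barrier is correct for all log-concave marginals, but that for general marginals it is exactly $\theta=1$. The safe coefficients are therefore precisely the fitted ones and their infinite-weight limit. They approach the class at rate $\sigma\log^{3/2}(1/\sigma)$, uniformly in the guidance weight. These guarantees need a convex class support or any positive amount of injected noise, and that condition cannot be dropped. For every step size and every positive weight, there are labelled data in $\mathbb R^3$ on which the deterministic fitted step, with probability arbitrarily close to one, never approaches the class, although the exact guided flow does.

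## 1 Introduction

A diffusion sampler at noise level $\sigma$ should be within about $\sigma$ of the data. Guidance [3] can destroy this property of DDIM [4]. For a point class inside a Gaussian marginal, Zhang [1] identifies three thresholds for the log-step $h$ at weight $w$:

$$h_\flat=\log(1+1/w),\qquad h_\sharp=\log(1+2/w),\qquad h_\infty=\log\frac{w+1}{w-1}.$$

Past the first, the iterate changes sign but its residual does not grow. Past the second, the residual grows like a power of $1/\sigma$. Past the third, the iterate itself diverges. The fitted step of [1] avoids all three, with a proof for commuting Gaussians. A real marginal, however, contains other classes. *Which guidance coefficients are stable wherever those classes lie?*

**One number describes the step.** With $r=\sigma_{n+1}/\sigma_n=e^{-h}$, both schemes of [1] take the form

$$x_{n+1}=D_{\rm c}+\sigma_{n+1}\big[(1-\theta)\eta_{\rm c}+\theta\eta_{\rm u}\big],\qquad \theta_{\rm CFG}=w(e^h-1),\quad \theta_{\rm fit}=1-r^w.$$

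The three thresholds become $\theta=1$, $2$ and $1+e^h$. As $w$ varies, $\theta_{\rm fit}$ fills $[0,1)$.

**The barrier halves.** Since the class is part of the data, neither $|\eta_{\rm c}|$ nor $|\eta_{\rm u}|$ is much larger than the distance to the class in units of $\sigma$. A convex combination inherits this bound. Extrapolating to $\theta=2$ also requires the two predictions to be aligned, which log-concavity enforces and a competing class does not. In the worst case, vanilla CFG at weight $w$ has the residual and convergence thresholds that the Gaussian model has at weight $2w$.

**A deterministic step can focus.** Midway between two points of the class, the conditional denoiser is far from the class. Unguided DDIM expands volume too quickly to stay near such places. A guided step can have a singular Jacobian, and can return almost all trajectories to them forever.

**Contributions.**

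- **Stability without a model.** We bound the distance to the class under a lower mass condition, with no smoothness, separation or small-step assumption (Theorem 1).
- **Matching obstructions.** A spiral of atoms defeats every $\theta>1$. Four atoms on a line prevent convergence for every $\theta>(1+e^h)/2$ (Theorem 2).
- **A trap at every step size.** Without noise, no positive $\theta$ is stable on all data, whereas $\theta=0$ is (Theorem 3, Proposition 1 and Corollary 1).

## 2 The guided step on general data

**The two denoisers.** Let $p_{\rm c}$ and $p_{\rm u}$ be the class and marginal laws on $\mathbb R^d$, and let $K=\operatorname{supp}p_{\rm c}$. For either law $p$, the posterior at $(x,\sigma)$ is proportional to $e^{-|x-y|^2/2\sigma^2}p(dy)$. Its mean is $D(x,\sigma)$ and its covariance is $\sigma^2\nabla D$. Put

$$\eta=\frac{x-D}{\sigma},\qquad v=\operatorname{tr}\nabla D,\qquad E=-2\log\int e^{-|x-y|^2/2\sigma^2}p(dy).$$

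The guided flow is $dx/d\sigma=\eta_w:=(1+w)\eta_{\rm c}-w\eta_{\rm u}$, with $w\ge0$.

**The sampler.** Fix $h,\sigma_0>0$, $\theta\ge0$ and a noise level $\tau\in[0,1]$. Let $\sigma_n=\sigma_0r^n$, let $Z_0,Z_1,\dots$ be independent standard Gaussians, and set $x_0=\sigma_0Z_0$. With $\bar\eta=(1-\theta)\eta_{\rm c}+\theta\eta_{\rm u}$ and all fields taken at $(x_n,\sigma_n)$, the step is

$$\begin{aligned}x_{n+1}&=D_{\rm c}+\sigma_{n+1}(\bar\eta+\tau Z_{n+1})\\&=rx_n+\kappa D_{\rm c}-\beta D_{\rm u}+\tau\sigma_{n+1}Z_{n+1},\end{aligned}\tag{1}$$

where $\beta=r\theta$ and $\kappa=1-r+\beta$. The schemes of [1] have $\tau=0$.

**Hypothesis 1 (nested pair).** There are $c_0\in(0,1]$ and $k\ge0$ such that both laws give mass at least $c_0(t/\sigma_0)^k$ to every ball of radius $t\le\sigma_0$ centred in $K$.

This forces $K$ to be compact. It allows finite classes, and compact manifolds with corners or self-similar fractals carrying densities bounded below. For a *labelled* pair, meaning $p_{\rm u}\ge\pi p_{\rm c}$ with $\pi>0$, the condition on $p_{\rm u}$ follows from the one on $p_{\rm c}$. The point class inside a Gaussian also qualifies.

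**Definition 1 (stability).** Put

$$\Delta_n=\frac{\operatorname{dist}(x_n,K)}{\sigma_n},\qquad \varrho=\limsup_{n\to\infty}\frac{\log(1+\Delta_n)}{nh}.$$

The step is *stable* on a pair if $\varrho=0$ almost surely.

Write $m_n=1+\sqrt{2\log(1/c_0)+2knh}$.

**Lemma 1 (distance controls the residuals).** Under Hypothesis 1, whatever the value of $x_n$:

- (a) $|\eta|^2+v\le E\le(\Delta_n+m_n)^2$ for both laws.
- (b) $\Delta_{n+1}^2\le|\bar\eta+\tau Z_{n+1}|^2+v_{\rm c}/r^2$. The last term can be omitted if $K$ is convex.

In particular $|\eta_w|\le(1+2w)(\Delta_n+m_n)$, so stability excludes the power-law residual growth of [1]. All deferred proofs are in Appendix A.

**Remark 1 (boundedness is too much to ask).** In [1] a stable residual is a bounded one. On general pairs, no deterministic step with $\theta>0$ achieves that. Take $p_{\rm c}=\delta_0$, $p_{\rm u}$ uniform on $[-1,0]$ and $x_0>0$. Then $\Delta_{n+1}=\Delta_n+\theta|D_{\rm u}|/\sigma_n$, and the increment is bounded below while $\Delta_n$ is bounded. Hence $\Delta_n\to\infty$, and so does $\eta_w\ge\Delta_n-w$.

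## 3 The general barrier and the fitted step

Write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Theorem 1 (stability on general data).** Assume Hypothesis 1, and that $K$ is convex or $\tau>0$. Let $L=\max(1,2\theta-1)$. If $p_{\rm u}$ is log-concave, one may take $L=\max(1,\theta-1)$ instead. Then

$$\|\Delta_{n+1}\|\le L\big(\|\Delta_n\|+3m_n\big)+C_\tau,\tag{2}$$

where $C_\tau=\tau\sqrt d$ for convex $K$ and $C_\tau=\sqrt d\,\big(\tau+\frac1{2r^2\tau}\big)$ otherwise. Consequently $\varrho\le h^{-1}\log L$ almost surely.

The fitted step has $L=1$, so

$$\|\operatorname{dist}(x_n,K)\|\le\sigma_n\big[\|\Delta_0\|+n(3m_n+C_\tau)\big]=O\big(\sigma_n\log^{3/2}(1/\sigma_n)\big).$$

The weight $w$ does not appear in this bound.

**Theorem 2 (the halved barrier is sharp).** Let $p_{\rm c}=\delta_0$, and fix $h,\sigma_0,\varepsilon>0$ and $\tau\in[0,1]$. In each case below there is an atomic marginal in the unit ball, with an atom at $0$, for which the conclusion holds with probability at least $1-\varepsilon$.

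- (a) If $\theta>1$ and $1<q<\min(\sqrt{2\theta-1},e^h)$, then in a suitable finite dimension $\Delta_n\asymp q^n$ and $|\eta_w(x_n,\sigma_n)|\asymp q^n$.
- (b) If $\theta>(1+e^h)/2$, then with four atoms on a line, $|x_n|$ converges to a positive limit.

Thus the window $h_\flat<h\le h_\sharp$, where vanilla CFG has a nonexpansive residual on the Gaussian model, is unstable on labelled data throughout. Convergence itself can fail once $h>\log\frac{2w+1}{2w-1}$. At the usual weight $w=6.5$, the residual and convergence thresholds fall from $0.268$ and $0.310$ to $0.143$ and $0.154$.

**Theorem 3 (a trap at every step size).** Let $\tau=0$, and fix $h,\sigma_0,\varepsilon>0$ and $\theta\in(0,2)$. There is a labelled pair in $[-1,1]^3$, with a four-point class, such that with probability at least $1-\varepsilon$ the iterates converge to a two-cycle and

$$\liminf_n\operatorname{dist}(x_n,K)\ge\tfrac12\operatorname{diam}K.$$

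The denoised outputs $D_{\rm c}(x_n,\sigma_n)$ obey the same bound.

This covers the fitted step for every $w>0$, and vanilla CFG for every $h<h_\sharp$.

The class consists of the vertices of a tetrahedron, and the iterate moves along the axis joining the midpoints of two opposite edges. The nearer edge magnifies one transverse error by a factor of order $\sigma^{-2}$. Meanwhile the marginal, whose density is $|y|^{1/\theta-1}$ in each transverse coordinate, cubes the other error. The two errors exchange roles at every step, so both vanish.

**Proposition 1 (when noise is unnecessary).** Assume Hypothesis 1, $\tau=0$ and $\theta\le1$.

- (a) Suppose $\theta\nabla D_{\rm u}\preceq(1-\gamma)I$ everywhere, for some $\gamma\in(0,1]$. Then $\Delta_n\le e^{O(\sqrt n)}$ almost surely. This applies to unguided DDIM, and to the fitted step with a log-concave marginal.
- (b) Suppose $K$ has reach at least $\ell>0$. Then every trajectory either has $\Delta_n=O(n^{3/2})$ or eventually stays farther than $\ell/2$ from $K$.

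**Corollary 1 (the thresholds).** Fix $h>0$ and consider all pairs satisfying Hypothesis 1, in all dimensions.

| Marginal | Class and noise | Stable on all such pairs if and only if |
|---|---|---|
| log-concave | $K$ convex, or $\tau>0$ | $\theta\le2$ |
| arbitrary | $K$ convex, or $\tau>0$ | $\theta\le1$ |
| arbitrary | $K$ arbitrary, $\tau=0$ | $\theta=0$ |

For almost sure convergence $\operatorname{dist}(x_n,K)\to0$, the thresholds in the first two rows are $1+e^h$ and $(1+e^h)/2$. Convergence holds below them and can fail above them.

**Remark 2 (the failures belong to the solver).** Let $f_\sigma$ be the density of the exact guided flow, and let $p_{{\rm c},\sigma},p_{{\rm u},\sigma}$ be the noised densities. Along its trajectories, the heat and continuity equations give the known identity [11, 12]

$$\frac{d}{d\sigma}\log\frac{f_\sigma\,p_{{\rm u},\sigma}^{\,w}}{p_{{\rm c},\sigma}^{\,1+w}}=\frac{w(1+w)}\sigma|\eta_{\rm c}-\eta_{\rm u}|^2\ge0.$$

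For a compactly supported labelled pair and starting points in a fixed ball, it follows that $f_\sigma\le C\pi^{-w}p_{{\rm c},\sigma}$. The probability of starting there and having $\operatorname{dist}(x(\sigma),K)>t\sigma$ is then at most $C\pi^{-w}\Pr(|Z_0|>t)$. By Borel–Cantelli, the exact flow has $\varrho=0$ on every example in Theorems 2 and 3.

## 4 Related work

The fitted step and the Gaussian thresholds are due to Zhang [1], who builds on the unguided analysis in [2]. The endpoint $\theta=1$ is CFG++ [5] with interpolation parameter one. Reading the denoiser as an approximate projection follows Permenter and Yuan [6].

The closest positive results concern support recovery. Cao, Wu and Chandramoorthy [7] treat guided DDIM and DDPM for convex target supports, under step-size assumptions. Cai, Su and Wang [8] prove attraction of guided Euler steps to inflated convex hulls and to neighbourhoods of local clusters, and also use the smoothed distance $E$. Alieva, Iyer, Novikov and Ryzhik [9] analyse unguided sampling on geometric meshes for smooth closed manifolds. Theorem 1 is global, allows nonsmooth and overlapping classes, and has a matching converse. We know of no earlier sharp threshold for general marginals.

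Wu et al. [10] showed that strong discretized guidance can split the middle component of a three-component Gaussian mixture. That is the antecedent of the two-cycle in Theorem 2(b). Ashiq et al. [13] study how deterministic sampling lingers between modes while noisy sampling escapes. Proposition 1(a) is in the spirit of saddle avoidance for nonsingular gradient steps [14].

## 5 Discussion and limitations

**What is proved.** The fitted coefficient was designed for exactness on one Gaussian coordinate. Its range, with the endpoint added, is exactly the stable range for arbitrary marginals. For nonconvex classes this guarantee requires noise in general, and any positive amount suffices.

**What is not.** The results concern exact denoisers at fixed $h$ as $\sigma\to0$. They control distances and residuals, and do not bound the error in the sampled law. The counterexamples are tuned to $(h,\theta)$ and use rare classes, and the dimension in Theorem 2(a) grows as $\theta\downarrow1$. We make no claim about learned models and report no experiments.

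**Outlook.** For $1<\theta<(1+e^h)/2$, our bounds determine the worst value of $\varrho$ only within a factor of two. We also do not know whether, on a fixed pair, the deterministic step is stable for almost every $\theta<1$.

## A Deferred proofs

### Proof of Lemma 1

(a) Let $\nu$ be the posterior. Then

$$0\le2\,\mathrm{KL}(\nu\,\|\,p)=E-\sigma^{-2}\!\int|x-y|^2\,d\nu=E-|\eta|^2-v.$$

Now restrict the integral defining $E$ to the ball of radius $\sigma_n$ about a nearest point of $K$. This gives

$$E\le(\Delta_n+1)^2+2\log(1/c_0)+2knh\le(\Delta_n+m_n)^2.$$

(b) The class posterior $\nu_{\rm c}$ at $x_n$ is supported in $K$. Hence

$$\operatorname{dist}(x_{n+1},K)^2\le\int|x_{n+1}-y|^2d\nu_{\rm c}=|x_{n+1}-D_{\rm c}|^2+\sigma_n^2v_{\rm c}.$$

If $K$ is convex, use $D_{\rm c}\in K$ instead. ∎

### Proof of Theorem 1

We first show that

$$|\bar\eta|\le L(\Delta_n+3m_n).\tag{3}$$

For a general marginal this follows from Lemma 1(a), since $L=|1-\theta|+\theta$.

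If $p_{\rm u}$ is log-concave, its posterior is $\sigma^{-2}$-strongly log-concave and so has covariance at most $\sigma^2I$ [15]. Thus $0\preceq\nabla D_{\rm u}\preceq I$. It follows that $G=\mathrm{id}-\theta D_{\rm u}$ is $L$-Lipschitz, and that $E_{\rm u}$, whose Hessian is $2(I-\nabla D_{\rm u})/\sigma^2$, is convex. With $z=D_{\rm c}(x)$,

$$\sigma\bar\eta(x)=G(x)-G(z)+\theta\sigma\,\eta_{\rm u}(z).$$

Lemma 1(a) gives $E_{\rm u}\le m_n^2$ on $K$, hence on its convex hull. So $|\eta_{\rm u}(z)|\le m_n$. Since $|x-z|=\sigma|\eta_{\rm c}|$ and $\theta\le2L$, (3) follows.

For convex $K$, Lemma 1(b) and (3) give (2).

Now let $\tau>0$. Given the past, $x_n$ is a constant plus $\tau_n\sigma_nZ_n$, where $\tau_0=1$ and $\tau_n=\tau$ for $n\ge1$. The field $\eta_{\rm c}$ has bounded derivative because $K$ is compact. Gaussian integration by parts yields

$$\mathbb E\langle Z_n,\eta_{\rm c}\rangle=\tau_n(d-\mathbb Ev_{\rm c}).$$

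With $U=\|\Delta_n\|+3m_n$, we get $\mathbb Ev_{\rm c}\le d+\sqrt d\,U/\tau$. By Lemma 1(b) and the independence of $Z_{n+1}$,

$$\|\Delta_{n+1}\|^2\le L^2U^2+\tau^2d+\frac d{r^2}+\frac{\sqrt d\,U}{r^2\tau}\le(LU+C_\tau)^2.$$

This proves (2). Iterating gives $\|\Delta_n\|\le L^n[\|\Delta_0\|+n(3m_n+C_\tau)]$. By Markov's inequality and Borel–Cantelli, almost surely $\Delta_n\le n\|\Delta_n\|$ for all large $n$. ∎

### Proof of Theorem 2

We construct orbits of the step in which $D_{\rm u}$ is replaced by the nearest atom. The following lemma makes the true sampler follow them.

**Lemma 2 (realizing an orbit).** Let $\theta,c>0$ and $\lambda\in(r,1]$. Let $(X_j)_{j\ge0}$ and $(Y_j)_{j\ge0}$ be bounded, put $\mathcal Y=\{0\}\cup\{Y_j\}$, and suppose $|Y_0|=\max_{\mathcal Y}|y|>0$. Suppose also that

$$X_{j+1}=rX_j-\beta Y_j,\qquad |X_j-y|\ge|X_j-Y_j|+c\lambda^j\quad\text{for }y\in\mathcal Y\setminus\{Y_j\}.\tag{4}$$

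Then there are $t>0$, an integer $N$ and a marginal in the unit ball, whose atoms are $t\mathcal Y$ and one further point, with the following property. For $p_{\rm c}=\delta_0$, with probability at least $1-\varepsilon$,

$$x_{N+j}=tX_j+o(\lambda^j),\qquad D_{\rm u}(x_{N+j},\sigma_{N+j})=tY_j+o(\lambda^j).$$

*Proof. Step 1: an atom that collects the initial noise.* Put $\omega=\beta/(1-r)$ and $V=X_0+\omega Y_0$. For $j<0$ define $Y_j=Y_0$ and $X_j=X_0+(r^j-1)V$. The recursion in (4) continues to hold.

For $y\in\mathcal Y\setminus\{Y_0\}$, (4) and the maximality of $|Y_0|$ give $\langle X_0,Y_0-y\rangle>0$ and $\langle Y_0,Y_0-y\rangle\ge0$. Hence $\langle V,Y_0-y\rangle>0$. So $V\ne0$, and $|X_j-y|^2-|X_j-Y_0|^2\ge c^2$ for $j\le0$. For any fixed $J$, (4) therefore holds for all $j\ge-J$, with a smaller $c$.

Let $y_*=-X_{-J}/\omega$, so that $X_{-J}$ is a fixed point of $x\mapsto rx-\beta y_*$. Put $G_j=|X_j-y_*|^2-|X_j-Y_j|^2$. Since $X_j=r^jV+O(1)$ for all $j\in\mathbb Z$,

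$$r^{2J}G_{i-J}=|V|^2(\omega^{-2}+2\omega^{-1}r^i)+O(r^J),\qquad\text{uniformly in }i\ge0.$$

For large $J$ we thus have $G_{-J}>0$, and $G_{i-J}\ge r^{2i+1}G_{-J}+1$ for all $i\ge0$. Fix such a $J$, renumber so that $-J$ becomes $0$, and scale all atoms into the unit ball. After decreasing $c$, we have (4) together with

$$G_0>0,\qquad G_j\ge r^{2j+1}G_0+c.\tag{5}$$

*Step 2: the weights.* Let

$$p_{\rm u}\ \propto\ \delta_{y_*}+e^{-rG_0/2\sigma_N^2}\Big(\tfrac12\delta_0+\sum_{j\ge0}2^{-j-2}\delta_{Y_j}\Big).$$

Set $(\bar x_n,\bar y_n)=(X_0,y_*)$ for $n<N$, and $(\bar x_n,\bar y_n)=(X_{n-N},Y_{n-N})$ for $n\ge N$. We claim that for any $M$, if $N$ is large enough, then for every $n$

$$|x-\bar x_n|\le M(n+1)\sigma_n\quad\Longrightarrow\quad|D_{\rm u}(x,\sigma_n)-\bar y_n|\le\sigma_n.\tag{6}$$

It suffices that the posterior odds against $\bar y_n$ be at most $\sigma_n/2$.

Let $n<N$. Every $y\in\mathcal Y$ satisfies $|x-y_*|^2-|x-y|^2\le G_0+4|x-X_0|$. Since $\sigma_n\ge\sigma_N/r$, the odds are at most

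$$\exp\Big(-\frac{(r-r^2)G_0}{2\sigma_N^2}+\frac{2MN}{\sigma_N}\Big),$$

which is below $\sigma_N/2$ for large $N$.

Let $n=N+j$. Because $\lambda>r$, the ratio $M(n+1)\sigma_n/\lambda^j$ tends to $0$ as $N\to\infty$, uniformly in $j$. Apply (4) to the competitors in $\mathcal Y$, and (5) to $y_*$. The odds are at most

$$2^{j+3}\exp\big(-c'(\lambda/r)^{2j}/\sigma_N^2\big),$$

with $c'>0$ independent of $N$ and $j$. For large $N$ this is below $\sigma_Nr^j/2$ for all $j$. This proves (6).

*Step 3: following the orbit.* The error $z_n=(x_n-\bar x_n)/\sigma_n$ obeys

$$z_{n+1}=z_n+\tau Z_{n+1}-\theta(D_{\rm u}-\bar y_n)/\sigma_n.$$

Choose $M_0$, independent of $N$, so that with probability at least $1-\varepsilon$,

$$\Big|z_0+\tau\sum_{i=1}^nZ_i\Big|\le M_0(n+1)\quad\text{for all }n.$$

Take $M=M_0+\theta$. On this event, (6) and induction give $|z_n|\le M(n+1)$ for all $n$. Since $\lambda>r$, the lemma follows. ∎

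*Part (a).* Let $e_j$ be the standard basis of $\mathbb R^d$, with $d\ge2$ and indices taken modulo $d$. Put $\lambda=qr\in(r,1)$ and

$$X_j=\lambda^je_j,\qquad Y_j=\lambda^j(e_j-qe_{j+1})/\theta.$$

The recursion in (4) holds. Also $|X_j-Y_{j+i}|^2=\lambda^{2j}(1-\phi_i)$, where

$$\phi_i=\frac{2\lambda^i}\theta\langle e_0,e_i-qe_{i+1}\rangle-\frac{\lambda^{2i}(1+q^2)}{\theta^2}.$$

In particular $\phi_0=(2\theta-1-q^2)/\theta^2>0$. Choose $d$ so that $\lambda^d\le\min(\theta\phi_0/4,\,1/\theta)$. For $i\ne0$ there are three cases.

- If $d\nmid i$, then $\phi_i\le0$.
- If $d\mid i$ and $i>0$, then $\phi_i\le2\lambda^d/\theta\le\phi_0/2$.
- If $d\mid i$ and $i<0$, then $\phi_i\le(2\lambda^i/\theta)(1-\lambda^i/\theta)\le0$.

The origin is at distance $\lambda^j$ from $X_j$. So (4) holds with $c=\sqrt{1-\phi_0/2}-\sqrt{1-\phi_0}$, and Lemma 2 gives $\Delta_n\asymp q^n$. Finally, $\sigma\eta_w=x+wD_{\rm u}$ and $\langle X_j,Y_j\rangle>0$, so $|\eta_w|\asymp q^n$.

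*Part (b).* Take $Y_j=(-1)^j$, $X_j=(-1)^j\beta/(1+r)$ and $\lambda=1$. The assumption says that $\beta/(1+r)>1/2$. This gives (4), and Lemma 2 applies. ∎

### Proof of Theorem 3

*Step 1: the data.* Put

$$\alpha=\frac1\theta-1,\qquad b=\frac14,\qquad a=\frac{(1-r)\beta b}{2\kappa}<b,\qquad A=\beta b-\kappa a=\frac{(1+r)\beta b}2.$$

Let $s=\sigma_N\le1$, with $N$ to be chosen large. The class is uniform on the points $s(a,\pm1,0)$ and $s(-a,0,\pm1)$, so its diameter is $2s$. Let $\mu$ be the probability law on $[-1,1]$ with density proportional to $|y|^\alpha$, and set

$$p_{\rm o}=\tfrac12(\delta_{sb}+\delta_{-sb})\otimes\mu\otimes\mu,\qquad p_{\rm u}=(1-\pi)p_{\rm o}+\pi p_{\rm c}.$$

Write $x_n=(st,\sigma_n\zeta^+,\sigma_n\zeta^-)$, and put $S=s/\sigma_n$ and $R=1/\sigma_n\ge S$. The class posterior gives its two edges probabilities $W^\pm\propto e^{\pm aS^2t}\cosh(S\zeta^\pm)$. For $\pi=0$, step (1) is exactly

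$$\begin{aligned}t'&=rt+\kappa a\tanh(aS^2t+\chi)-\beta b\tanh(bS^2t),\\ (\zeta^\pm)'&=F_R(\zeta^\pm)+(\kappa/r)\,W^\pm S\tanh(S\zeta^\pm).\end{aligned}\tag{7}$$

Here $\chi=\frac12\log\frac{\cosh S\zeta^+}{\cosh S\zeta^-}$, and

$$F_R(\zeta)=\zeta-\theta\,\frac{g_R'(\zeta)}{g_R(\zeta)},\qquad g_R(\zeta)=\int_{-R}^R|y|^\alpha e^{-y^2/2+\zeta y}\,dy.$$

*Step 2: focusing.* Let $I_i=\int_{-R}^R|y|^{\alpha+2i}e^{-y^2/2}dy$, so that $g_R=\sum_iI_i\zeta^{2i}/(2i)!$. Then $\theta g_R'/(\zeta g_R)$ is an average, with weights proportional to $I_i\zeta^{2i}/(2i)!$, of the numbers

$$\frac{\theta I_{i+1}}{(2i+1)I_i}\le\frac{2i\theta+1}{2i+1}.$$

The inequality comes from integration by parts, and is an equality for $R=\infty$. Its right side lies between $1$ and $\theta$, and equals $1$ at $i=0$. Therefore

$$|F_R(\zeta)|\le|\zeta|,\qquad|F_\infty(\zeta)|\le|1-\theta|\,|\zeta|,\qquad F_\infty(\zeta)=O(|\zeta|^3).\tag{8}$$

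A Gaussian tail bound also gives $F_R-F_\infty=O(e^{-R^2/4})$ as $R\to\infty$, uniformly on bounded sets.

*Step 3: an invariant region.* Choose $c_2$ with $\beta b<c_2<\min(A/r,1/2)$, which is possible because $r<1$ and $\beta<2$. Put $c_1=(A-rc_2)/2$. Let $\mathcal T_n$ be the open set

$$c_1<|t|<c_2,\qquad|\zeta^{\operatorname{sgn}t}|<S^{-5},\qquad|\zeta^{-\operatorname{sgn}t}|<S^{-2}.$$

We claim that the step maps $\mathcal T_n$ into $\mathcal T_{n+1}$ whenever $S\ge S_0$ and $0\le\pi\le\frac12s^{2/\theta}$, where $S_0$ depends only on $h$ and $\theta$. By symmetry assume $t>0$.

First we bound the effect of $\pi$. The patch $\{sb\}\times[-\sigma_n,\sigma_n]^2$ has $p_{\rm o}$-mass $\frac12\sigma_n^{2/\theta}$ and lies within $s/4+3\sigma_n$ of $x_n$. The class is at distance at least $s-\sigma_n$. The odds of the class component in the marginal posterior are therefore $O(S^{2/\theta}e^{-S^2/4})$. Both components have posterior means of size $O(s)$. So (7) holds up to errors $O(e^{-cS^2})$ for some $c>0$, uniformly in $N$ and $\pi$.

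In $\mathcal T_n$ we have $|\chi|\le1$ and $W^-=O(e^{-cS^2})$. By (7) and (8),

$$t'=rt-A+O(e^{-cS^2}),\qquad(\zeta^+)'=O(S^{-3}),\qquad(\zeta^-)'=O(S^{-6}).$$

Now $2c_1<A-rt<A<c_2$. For large $S$ it follows that $-c_2<t'<-c_1$, $|(\zeta^+)'|<(S/r)^{-2}$ and $|(\zeta^-)'|<(S/r)^{-5}$. This proves the claim.

On a trapped trajectory, $t$ alternates in sign and $|t|\to A/(1+r)$. So $x_n$ approaches the two-cycle $(\pm s\beta/8,0,0)$, and $D_{\rm c}(x_n,\sigma_n)$ approaches $(\pm sa,0,0)$. All four points are at distance at least $s$ from $K$.

*Step 4: the transverse coordinates enter.* Take $\pi=0$, fix $x_0$ and let $N\to\infty$. At time $N+j$ we have $S=r^{-j}$. By (7) and (8),

$$|\zeta^\pm_{N+j}|\le C_j|\zeta_n^\pm|\quad\text{for }0\le n\le N+j,\qquad C_j=\prod_{i<j}(1+\kappa r^{-2i-1})<\infty.$$

For fixed $n$, $\zeta_n^\pm$ converges as $N\to\infty$ to $F_{1/\sigma_{n-1}}\circ\cdots\circ F_{1/\sigma_0}(\zeta_0^\pm)$. By Step 2 and $|1-\theta|<1$, this limit tends to $0$ as $n\to\infty$. Hence, for every fixed $j\in\mathbb Z$,

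$$\zeta_{N+j}^\pm\to0\quad\text{and}\quad\chi_{N+j}\to0\qquad(N\to\infty).\tag{9}$$

*Step 5: the axial coordinate enters.* Let $\xi=St$ be the first coordinate of $x_n/\sigma_n$. At time $N+j$ it evolves by

$$T_j(\xi)=\xi+(S/r)\big[\kappa a\tanh(aS\xi)-\beta b\tanh(bS\xi)\big],\qquad S=r^{-j},$$

up to an error at most $Cr^{-j}\min(1,|\chi_{N+j}|)$. The bounds $|T_j-\mathrm{id}|\le Cr^{-j}$ and $|T_j'-1|\le Cr^{-2j}$ are summable as $j\to-\infty$. Thus

$$\Xi_j=\lim_{N\to\infty}T_{j-1}\circ\cdots\circ T_{-N}$$

exists, and is bi-Lipschitz for sufficiently negative $j$. By (9) and dominated convergence, $\xi_{N+j}\to\Xi_j(\xi_0)$.

Each $T_j$ is real-analytic and nonconstant, hence countable-to-one. So for all but countably many $\xi_0$, the limiting sequence $\bar t_j=r^j\Xi_j(\xi_0)$ never vanishes. It obeys $\bar t_{j+1}=r\bar t_j-\psi_S(\bar t_j)$, where $\psi_S$ is odd and

$$A\tanh(bS^2t)\le\psi_S(t)\le\beta b\qquad(t>0).$$

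These bounds give $|\bar t_{j+1}|\le\max(r|\bar t_j|,\beta b)$, so eventually $|\bar t_j|\le\beta b<c_2$. For large $j$ they then give

$$|\bar t_{j+1}|\ge A\tanh(bS^2|\bar t_j|)-r|\bar t_j|\ge\min\big(2|\bar t_j|,\tfrac32c_1\big).$$

To see the last inequality, choose $T$ with $A\tanh T=rc_2+\frac32c_1$. If $bS^2|\bar t_j|\ge T$, the middle expression is at least $\frac32c_1$. Otherwise, concavity of $\tanh$ makes it at least $2|\bar t_j|$ once $S$ is large. Hence $c_1<|\bar t_j|<c_2$ for all large $j$.

*Step 6: conclusion.* By Steps 4 and 5, for almost every $x_0$ there is a $j$ with $r^{-j}\ge S_0$ such that $x_{N+j}\in\mathcal T_{N+j}$ for all large $N$. By Fatou's lemma we can fix $N$ so that the probability of being trapped exceeds $1-\varepsilon$. By Step 3, some fixed time $n$ with $S\ge S_0$ then has $\Pr(x_n\in\mathcal T_n)>1-\varepsilon$.

The set $\mathcal T_n$ is open, and $x_n$ is continuous in $\pi$ for each $x_0$. By Fatou's lemma again, the same inequality holds for some $\pi\in(0,\frac12s^{2/\theta}]$. Step 3 completes the proof. ∎

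### Proof of Proposition 1

Write $v_j=v_{\rm c}(x_j,\sigma_j)$. Since $\theta\le1$, Lemma 1(a) gives $|\bar\eta|\le\Delta_j+m_j$.

(a) Lemma 1 yields

$$\Delta_{j+1}\le\Delta_j+m_j+\sqrt{v_j}/r\le(1+1/r)(\Delta_j+m_j).\tag{10}$$

Restrict $x_0$ to a ball. Then (10) and the boundedness of $K$ give $|x_n|/\sigma_n\le C^n$ for $n\ge1$.

The map $x_j/\sigma_j\mapsto x_{j+1}/\sigma_{j+1}$ has the symmetric Jacobian

$$I-\theta\nabla D_{\rm u}+(\kappa/r)\nabla D_{\rm c}\succeq\gamma I+(\kappa/r)\nabla D_{\rm c}.$$

It is therefore injective, with determinant at least $\gamma^d(1+\kappa v_j/r)$. By change of variables, the integral of $\prod_{j<n}(1+\kappa v_j/r)$ over the ball is at most $C_1^n$. Markov's inequality and Borel–Cantelli give, for almost every $x_0$,

$$\sum_{j<n}\log(1+\kappa v_j/r)=O(n).$$

So only $O(\sqrt n)$ indices $j<n$ have $v_j>e^{2\sqrt n}$. Use the second bound in (10) at those indices and the first bound elsewhere:

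$$\Delta_n\le(1+1/r)^{O(\sqrt n)}\big(\Delta_0+nm_n+ne^{\sqrt n}/r\big)=e^{O(\sqrt n)}.$$

(b) Suppose $\operatorname{dist}(x_n,K)\le\ell/2$, and let $z$ be the nearest point of $K$. Federer's inequality [16, Theorem 4.8] states that

$$\langle x_n-z,y-z\rangle\le\frac{|x_n-z|\,|y-z|^2}{2\ell}\qquad(y\in K).$$

Hence $|x_n-y|^2\ge|x_n-z|^2+\frac12|y-z|^2$. Integrating against the class posterior and using Lemma 1(a) gives

$$v_n\le2(E_{\rm c}-\Delta_n^2)\le4\Delta_nm_n+2m_n^2.$$

Lemma 1(b) now gives $\Delta_{n+1}\le\Delta_n+3m_n/r^2$. In particular,

$$\operatorname{dist}(x_{n+1},K)\le r\ell/2+3\sigma_{n+1}m_n/r^2\le\ell/2$$

for large $n$. A trajectory that comes within $\ell/2$ of $K$ at a late enough time therefore stays there, and summing the increments gives $\Delta_n=O(n^{3/2})$. ∎

### Proof of Corollary 1

The positive statements follow from Theorem 1 and Proposition 1(a), since $\varrho<1$ implies $\operatorname{dist}(x_n,K)\to0$. The negative statements in the second row are Theorem 2. In the third row, Theorem 3 covers $0<\theta<2$ and Theorem 2(a) covers $\theta\ge2$.

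For the first row, let $\theta>2$ and take the pair of [1], $p_{\rm c}=\delta_0$ and $p_{\rm u}=\mathcal N(0,b)$. Then $\xi_n=x_n/\sigma_n$ satisfies

$$\xi_{n+1}=g_n\xi_n+\tau Z_{n+1},\qquad g_n=1-\frac{\theta b}{b+\sigma_n^2}.$$

Choose $b$ so large that $g_0<-1$. Then $\xi_n/\prod_{j<n}g_j$ converges almost surely to a nondegenerate Gaussian, so $\varrho=h^{-1}\log(\theta-1)$. This is positive, and it exceeds $1$ when $\theta>1+e^h$. ∎
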